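\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\eqd}{\stackrel{d}{=}}

\begin{document}

\title{\Large\bfseries The Sharp Cram\'er--Rao Inequality for $J_1$ and the Causal Rate--Distortion Function of Unstable Scalar Cauchy-Driven Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fahs and Abou-Faycal proved that the entropy of a Random Variable (RV) with a finite logarithmic moment is differentiable along alpha-stable perturbations, and proposed the derivative $J_\alpha$ as the Fisher information for impulsive noise. We solve the resulting Cram\'er--Rao problem in the scalar Cauchy case $\alpha=1$. Every RV with standard deviation $0<\sigma<\infty$ satisfies
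\[
\sigma J_1(X)\ \ge\ \kappa=4\,(\omega_1/3)^{3/2}=2.752\ldots,
\]
where $-\omega_1$ is the first zero of the Airy function. The extremal law is unique up to location and scale. It is an infinite convolution of Student laws and is self-decomposable. From these facts we determine, at every distortion, the mean-square causal rate--distortion function of the system $dX_t=aX_t\,dt+\gamma\,dL_t$, where $a\ge0$, $\gamma>0$ and $L$ is a standard Cauchy process:
\[
R(D)=a+\kappa\gamma/\sqrt D .
\]
The formula extends to diagonal systems with independent noises. For any continuous, non-negative and coercive loss of polynomial growth, we also reduce the sharp Cram\'er--Rao inequality for $J_1$ to a linear eigenvalue problem.
\end{abstract}

\section{Main Results}

The $\alpha$-Fisher information $J_\alpha$ is the rate at which entropy grows when an alpha-stable variable is added. Its existence after a positive perturbation is proven in~\cite{FA16} for the class $\mathcal L$ of RVs with a finite logarithmic moment. Its purpose, pursued in~\cite{FA18}, is to bound the performance of estimators in impulsive noise.

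The classical Fisher information does this exactly. The Cram\'er--Rao inequality is sharp, and it gives the precise information rate $a+\gamma^2/(2D)$ needed to track the Gaussian system $dX_t=aX_t\,dt+\gamma\,dB_t$, $a\ge0$, with mean square error $D$~\cite{GP}. We establish the counterparts of both facts for $\alpha=1$.

Let $N\sim\mathcal S(1;1)$ be a standard Cauchy RV and let $p_\eta(t)=\frac{\eta}{\pi(\eta^2+t^2)}$ be the PDF of $\eta N$. Information is measured in nats. For any RV $X$ independent of $N$, define
\begin{equation}
\label{def}
\Delta_\eta(X)=I(N;X+\eta N),\qquad J_1(X)=\sup_{\eta>0}\frac{\Delta_\eta(X)}{\eta}\in[0,\infty].
\end{equation}
By Lemma~\ref{lbasic} below, the supremum is the limit as $\eta\downarrow0$. If $X\in\mathcal L$ has a finite entropy, then $\Delta_\eta(X)=h(X+\eta N)-h(X)$, so~(\ref{def}) agrees with the definition in~\cite{FA16,FA18}.

Denote the zeros of the Airy function $\Ai$ by $-\omega_1>-\omega_2>\cdots$, where $\omega_1=2.3381\ldots$ and $\omega_2=4.0879\ldots$. Let $\kappa=4(\omega_1/3)^{3/2}$ and
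\begin{equation}
\label{Z}
Z=\sqrt{\frac{3}{\omega_1}}\ \sum_{k\ge2}\frac{T_k}{\omega_k-\omega_1},
\end{equation}
where the $T_k$ are independent with the Student PDF $\frac2\pi(1+t^2)^{-2}$. The series converges in mean square since $\omega_k=\Theta(k^{2/3})$. We write $\dtv\in[0,1]$ for the total variation distance between the laws of two RVs.

\begin{theorem}
\label{tCR}
Let $X$ be a RV with standard deviation $0<\sigma<\infty$. Then
\begin{equation}
\label{CR}
\sigma J_1(X)\ \ge\ \kappa\left[1+\dtv^2\left(\frac{X-\E[X]}{\sigma},\,Z\right)\right].
\end{equation}
The RV $Z$ has zero mean, unit variance and $J_1(Z)=\kappa$. It is self-decomposable: for every $c>1$ there is a RV $V$ independent of $Z$ such that $cZ\eqd Z+V$.
\end{theorem}

Consider next the system
\begin{equation}
\label{sys}
dX^{(i)}_t=a_iX^{(i)}_t\,dt+\gamma_i\,dL^{(i)}_t,\qquad X^{(i)}_0=0,\qquad 1\le i\le d,
\end{equation}
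where $a_i\in\mathbb R$, $\gamma_i>0$ and the $L^{(i)}$ are independent Cauchy processes with $L^{(i)}_t\eqd tN$.

A \emph{causal scheme} consists of a filtration $(\Y_t)$ and a measurable estimate $\hat X_t$ adapted to it, such that for each $t$ the increments of $L$ after $t$ are independent of $(L_{[0,t]},\Y_t)$. Its error is $W_t=X_t-\hat X_t$. Its rate and distortion are, respectively,
\[
\limsup_{T\to\infty}\frac1T\,I\left(L_{[0,T]};\Y_T\right)
\qquad\text{and}\qquad
\limsup_{T\to\infty}\frac1T\int_0^T\E\|W_t\|^2\,dt .
\]
Note that $L_{[0,T]}$ and $X_{[0,T]}$ determine each other. The causal (nonanticipatory) rate--distortion function $R(D)$ is the infimum of the rates of the causal schemes with distortion at most $D$. A \emph{limiting error} of a scheme is any weak limit point, as $T\to\infty$, of the law of $W_t$ averaged over $t\in[0,T]$.

\begin{theorem}
\label{tRD}
Let $\Gamma=\big(\sum_i\gamma_i^{2/3}\big)^{3/2}$. If $a_i\ge0$ for all $i$, then for every $D>0$
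\begin{equation}
\label{RD}
R(D)=\sum_i a_i+\frac{\kappa\,\Gamma}{\sqrt D}.
\end{equation}
For arbitrary real $a_i$,
\begin{equation}
\label{RDgen}
\sum_i a_i\ \le\ R(D)-\frac{\kappa\,\Gamma}{\sqrt D}\ \le\ \sum_i\max(a_i,0).
\end{equation}
Moreover, suppose that $d=1$ and that a scheme has distortion at most $D$ and rate at most $a_1+(1+\epsilon)\kappa\gamma_1/\sqrt D$. Then each of its limiting errors, once standardized, is within $\sqrt\epsilon$ of $Z$ in total variation.
\end{theorem}

Thus a scalar state with $a\ge0$, which has no mean, can be tracked with a finite mean square error at any rate $r>a$. The infimum of that error is $\kappa^2\gamma^2/(r-a)^2$. When the sensor is fixed, one obtains an analogue of the algebraic Riccati equation in the form of an inequality.

\begin{corollary}
\label{cfilter}
Let $d=1$, and let $dY_t=f(X_t)\,dt+dB_t$, where $f$ is $\ell$-Lipschitz, $\ell>0$, and $B$ is a standard Brownian motion independent of $L$. If an estimate that is progressively measurable with respect to $Y$ has distortion at most $D>0$, then
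\[
\frac{\ell^2}{2}\,D\ \ge\ a_1+\frac{\kappa\gamma_1}{\sqrt D}.
\]
For $a_1=0$ this reads $D\ge\frac{4\omega_1}{3}\left(\gamma_1/\ell^2\right)^{2/3}$.
\end{corollary}

These results rest on the fact that $J_1$ becomes a quadratic form after a spectral factorization of the PDF. Let $H^2$ be the Hardy space of the functions
\[
g(x)=\frac1{\sqrt{2\pi}}\int_0^\infty\hat g(\xi)e^{ix\xi}\,d\xi,\quad \hat g\in L^2(0,\infty),
\qquad\text{and let}\qquad
\En(g)=2\int_0^\infty\xi\,|\hat g(\xi)|^2\,d\xi .
\]

\begin{theorem}
\label{tH}
(i) For every RV $X$, with the convention $\min\emptyset=\infty$,
\begin{equation}
\label{hardy}
J_1(X)=\min\left\{\En(g):\ g\in H^2,\ |g|^2\text{ is a PDF of }X\right\}.
\end{equation}

(ii) Let $\rho\ge0$ be continuous, of at most polynomial growth, and such that $\rho(x)\to\infty$ as $|x|\to\infty$. The form $\mathcal Q(g)=\En(g)+\int\rho|g|^2$ on $H^2$ has a discrete spectrum $\lambda_1(\rho)<\lambda_2(\rho)\le\cdots$. Let $g_\rho$ be its normalized ground state and let $X_\rho$ have the PDF $|g_\rho|^2$. Then every RV $X$ satisfies
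\begin{equation}
\label{gap}
J_1(X)+\E[\rho(X)]\ \ge\ \lambda_1(\rho)+\big(\lambda_2(\rho)-\lambda_1(\rho)\big)\,\dtv^2(X,X_\rho),
\end{equation}
with equality for $X_\rho$. For $D>\min\rho$,
\begin{equation}
\label{dual}
\inf\{J_1(X):\E[\rho(X)]\le D\}=\sup_{\beta>0}\big[\lambda_1(\beta\rho)-\beta D\big].
\end{equation}
\end{theorem}

The $1$-power $P_1(X)$ of~\cite{FA18} is defined by $\E\ln(1+X^2/P_1(X)^2)=\ln4$. By scaling, equation~(\ref{dual}) with $\rho(x)=\ln(1+x^2)$ and $D=\ln4$ characterizes the infimum of $P_1(X)J_1(X)$. We do not have a closed form for that constant. We also do not treat $\alpha\ne1$, and $R(D)$ is an information quantity for which we prove no coding theorem.

\emph{Earlier work.} The Cram\'er--Rao bound of~\cite{FA18} is reached through a Fisher information inequality that is proven for $1<\alpha\le2$. Inequalities of the latter type are also studied in~\cite{MZ}. We know of no earlier determination of a best constant and an extremal law for $J_\alpha$ on the line with $\alpha<2$.

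Equation~(\ref{hardy}) is a half-plane relative of Carleson's formula for the Dirichlet integral~\cite{Car}, read as a statement about entropy. We give a direct proof that requires no regularity of $X$. The Airy eigenvalue problem and the number $\kappa/2=1.376\ldots$ are known from time--energy uncertainty relations~\cite{BF,KRSW}, and~\cite{KRSW} uses the spectral gap for stability as we do. The self-decomposability of Student laws is due to Halgreen~\cite{Hal}.

The function $R(D)$ goes back to Gorbunov and Pinsker~\cite{GP}, and the term $\sum_i a_i$ is the data-rate threshold~\cite{NE}. For non-Gaussian linear systems in discrete time, Kostina and Hassibi~\cite{KH} derive a lower bound from the entropy power inequality. Both~\cite{KH} and~\cite{DGO} remark that closed forms are known only for Gaussian sources. Our converse uses an entropy balance of the kind found in~\cite{MN,KH,Lei}. Our direct part uses the backward channel of the Shannon lower bound~\cite{Ber} and, as in~\cite{AD}, describes large jumps separately. Corollary~\ref{cfilter} follows the method of Zakai and Ziv~\cite{ZZ}. The converse and the direct part meet because the minimizer of $J_1$ turns out to be self-decomposable.

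\section{$J_1$ as a Quadratic Form}

Each $g\in H^2$ extends holomorphically to the upper half-plane, and $g(\cdot+i\eta)$ has the transform $e^{-\eta\xi}\hat g(\xi)$. By Plancherel's theorem and monotone convergence,
\begin{equation}
\label{energy}
\En(g)=\lim_{\eta\downarrow0}\frac1\eta\left(\int|g(x)|^2\,dx-\int|g(x+i\eta)|^2\,dx\right).
\end{equation}
We use three classical facts~\cite[Ch.~II]{Gar}.
\begin{itemize}
\item[(H1)] If $0\ne g\in H^2$, then $\ln|g(x+i\eta)|^2\le\left(p_\eta*\ln|g|^2\right)(x)$.
\item[(H2)] If $q$ is a PDF with $\int\frac{|\ln q(x)|}{1+x^2}dx<\infty$, there is a $g\in H^2$, the outer function, with $|g|^2=q$ and with equality in (H1).
\item[(H3)] If $g\in H^2$ and $g(i)=0$, then $g(z)\frac{z+i}{z-i}$ belongs to $H^2$.
\end{itemize}

Call a PDF $q$ \emph{regular} if it is positive and $C^2$, if $(\ln q)''$ is bounded, and if for some constant $C$
\[
|\ln q(x+z)-\ln q(x)|\le C\,(1+\ln(1+|z|))\qquad\text{for all }x,z.
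\]
For such a PDF and for $\eta\ge0$, let
\[
u_\eta(x)=\frac1{2\pi}\int\frac{2\ln q(x)-\ln q(x+z)-\ln q(x-z)}{\eta^2+z^2}\,dz,\qquad K(q)=\int q\,u_0 .
\]
The numerator is bounded in absolute value by a multiple of $\min\{z^2,1+\ln(1+|z|)\}$. Hence $u_\eta(x)$ is bounded uniformly in $(x,\eta)$, and $u_\eta\to u_0$ pointwise by the Dominated Convergence Theorem (DCT). Since $p_\eta$ is even,
\begin{equation}
\label{ueta}
p_\eta*\ln q=\ln q-\eta\,u_\eta .
\end{equation}
The proof of Theorem~\ref{tH} relies on three lemmas.

\begin{lemma}
\label{lbasic}
The functionals $\Delta_\eta$ and $J_1$ are convex under arbitrary mixtures and weakly lower semicontinuous in the law of $X$. They do not increase when an independent RV is added to $X$. Moreover, $J_1(cX+m)=J_1(X)/|c|$ for $c\neq0$, and $J_1(X)=\lim_{\eta\downarrow0}\Delta_\eta(X)/\eta$.
\end{lemma}

\begin{lemma}
\label{lreg}
If $Y$ has a regular PDF $q$, then
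\[
J_1(Y)\le K(q)=\min\{\En(g):g\in H^2,\ |g|^2=q\}.
\]
If $Y=X+\epsilon N$ with $\epsilon>0$ and $X$ any RV independent of $N$, then the PDF $q$ of $Y$ is regular and $J_1(Y)=K(q)$.
\end{lemma}

\begin{lemma}
\label{lapprox}
(a) Let $(g_n)$ be bounded in $H^2$, with $\sup_n\En(g_n)\le M<\infty$ and $\sup_n\int_{|x|>r}|g_n|^2\to0$ as $r\to\infty$. Then a subsequence converges in $L^2$ to some $g\in H^2$ with $\En(g)\le M$.

(b) Let $g\in H^2$ have unit norm and $\En(g)<\infty$. Then there are $g_n\in H^2$ such that $|g_n|^2$ is a regular PDF, $g_n\to g$ in $L^2$ and $\En(g_n)\to\En(g)$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lbasic}]
Mutual information is convex in the channel, is weakly lower semicontinuous in the joint law, and obeys the data processing inequality. This gives the first three properties for $\Delta_\eta$, and they pass to the supremum in~(\ref{def}). The scaling rule follows from $\Delta_\eta(cX+m)=\Delta_{\eta/|c|}(X)$.

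Let $N'$ be an independent copy of $N$. Since $sN+tN'\eqd(s+t)N$, the chain rule gives
\[
\Delta_{s+t}(X)=I(N,N';X+sN+tN')=\Delta_t(X+sN)+\Delta_s(X).
\]
Hence $\Delta_s(X)\le\Delta_{s+t}(X)\le\Delta_s(X)+\Delta_t(X)$, and so $\Delta_t(X)\le\lceil t/\eta\rceil\Delta_\eta(X)$. It follows that $\Delta_t(X)/t\le\liminf_{\eta\downarrow0}\Delta_\eta(X)/\eta$ for every $t>0$, which proves the last claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lreg}]
Writing $\mathsf D$ for the relative entropy, we have
\begin{align}
\Delta_\eta(Y)+\mathsf D(p_\eta*q\,\|\,q)&=\int\mathsf D\big(q(\cdot-z)\,\|\,q\big)\,p_\eta(z)\,dz\label{golden}\\
&=\iint q(x)\big[\ln q(x)-\ln q(x+z)\big]p_\eta(z)\,dx\,dz\nonumber\\
&=\eta\int q\,u_\eta.\label{golden2}
\end{align}
Equation~(\ref{golden}) is the usual decomposition of a mutual information relative to a reference output law. Equation~(\ref{golden2}) follows from~(\ref{ueta}) and Fubini's theorem, which applies because $q$ is regular and $N\in\mathcal L$. Dividing by $\eta$ and letting $\eta\downarrow0$ gives $J_1(Y)\le K(q)$.

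If $g\in H^2$ and $|g|^2=q$, then (H1) and~(\ref{ueta}) give $|g(x+i\eta)|^2\le q(x)e^{-\eta u_\eta(x)}$. By~(\ref{energy}) and the DCT,
\[
\En(g)\ \ge\ \lim_{\eta\downarrow0}\int q\,\frac{1-e^{-\eta u_\eta}}{\eta}=K(q),
\]
with equality for the outer function of (H2).

Now let $q(y)=\E[p_\epsilon(y-X)]$. The elementary bounds
\[
|p_\epsilon'|\le\frac{p_\epsilon}{\epsilon},\qquad
|p_\epsilon''|\le\frac{6p_\epsilon}{\epsilon^2},\qquad
p_\epsilon(x)\le2\Big(1+\frac{z^2}{\epsilon^2}\Big)p_\epsilon(x+z),\qquad
|p_{\epsilon+\eta}-p_\epsilon|\le\frac\eta\epsilon\,p_\epsilon
\]
are preserved by averaging over translates. The first three show that $q$ is regular. The last one gives
\[
\mathsf D(p_\eta*q\,\|\,q)\le\int\frac{(p_\eta*q-q)^2}{q}\le\frac{\eta^2}{\epsilon^2},
\]
so that~(\ref{golden2}) yields $J_1(Y)=K(q)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lapprox}]
Since $|e^{i\theta}-1|^2\le2|\theta|$, we have $\|g_n(\cdot+z)-g_n\|_2^2\le|z|\,M$. Part (a) then follows from the Kolmogorov--Riesz compactness theorem and Fatou's lemma.

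For (b), the measure $(1+\xi)e^{-2\xi}d\xi$ on $(0,\infty)$ has an exponential moment, so the polynomials are dense in its $L^2$ space. Hence $\hat g$ can be approximated in $L^2((1+\xi)d\xi)$ by polynomials multiplied by $e^{-\xi}$. The corresponding elements of $H^2$ have the form
\[
\tilde g(x)=\frac{1}{x+i}\,P\Big(\frac1{x+i}\Big)
\]
with $P$ a polynomial. As $x$ runs over $\mathbb R\cup\{\infty\}$, the point $1/(x+i)$ describes a circle, whose image under $P$ has zero area. After adding an arbitrarily small constant to $P$, we may assume that $P$ does not vanish on that circle. Then $\ln|\tilde g(x)|^2+\ln(1+x^2)$ is bounded and has a bounded second derivative. After normalization, $|\tilde g|^2$ is therefore a regular PDF.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{tH}]
We start with (i). Suppose that $X$ has the PDF $|g|^2$ with $g\in H^2$ and $\En(g)<\infty$. Take $g_n$ as in Lemma~\ref{lapprox}(b) and let $X_n$ have the PDF $|g_n|^2$. These PDFs converge to $|g|^2$ in $L^1$, so Lemmas~\ref{lbasic} and~\ref{lreg} give
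\[
J_1(X)\le\liminf_n J_1(X_n)\le\lim_n\En(g_n)=\En(g).
\]
Conversely, suppose that $J_1(X)<\infty$. By Lemma~\ref{lreg}, the PDF of $X+N/n$ is $|g_n|^2$ for some $g_n\in H^2$ with $\En(g_n)=J_1(X+N/n)\le J_1(X)$. These laws converge weakly to that of $X$ and are therefore tight. Lemma~\ref{lapprox}(a) provides a limit $g\in H^2$ with $\En(g)\le J_1(X)$, and $|g|^2$ is a PDF of $X$. This proves~(\ref{hardy}).

We turn to (ii). The form $\mathcal Q$ is closed by Fatou's lemma. It is densely defined, since it is finite whenever $\hat g\in C_c^\infty(0,\infty)$. Its domain embeds compactly in $H^2$ by Lemma~\ref{lapprox}(a). Its spectrum is therefore discrete.

If the lowest eigenvalue were multiple, some ground state $g\ne0$ would vanish at $z=i$. By (H3), $g=bg_0$ with $g_0\in H^2$ and $b(z)=\frac{z-i}{z+i}$. Since
\[
1-|b(x+i\eta)|^2=\frac{4\eta}{x^2+(1+\eta)^2},
\]
equation~(\ref{energy}) gives
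\[
\En(g)=\En(g_0)+\int\frac{4|g_0(x)|^2}{1+x^2}\,dx>\En(g_0).
\]
As $|g_0|=|g|$ on $\mathbb R$, this contradicts the minimality of $g$. Hence $\lambda_1<\lambda_2$.

To prove~(\ref{gap}), assume that its left-hand side is finite and let $g$ attain the minimum in~(\ref{hardy}). By the spectral theorem,
\[
J_1(X)+\E[\rho(X)]=\mathcal Q(g)\ge\lambda_1+(\lambda_2-\lambda_1)\left(1-|\langle g,g_\rho\rangle|^2\right).
\]
By the Cauchy--Schwarz inequality,
\[
\dtv^2(X,X_\rho)\le\tfrac14\big\||g|-|g_\rho|\big\|_2^2\,\big\||g|+|g_\rho|\big\|_2^2=1-\Big(\int|g||g_\rho|\Big)^2\le1-|\langle g,g_\rho\rangle|^2 .
\]
This proves~(\ref{gap}). Equality holds for $X_\rho$ because $J_1(X_\rho)\le\En(g_\rho)$.

Finally, let $F(D)$ be the left-hand side of~(\ref{dual}). By~(\ref{gap}) it is at least the right-hand side. The function $F$ is convex and non-increasing. It is finite for $D>\min\rho$, as is seen by concentrating a PDF $|g|^2$ with $\hat g\in C_c^\infty(0,\infty)$ near a minimum point of $\rho$. Let $-\beta_0\le0$ be a subgradient of $F$ at $D$. Then $J_1(X)+\beta_0\E[\rho(X)]\ge F(D)+\beta_0D$ whenever $\E[\rho(X)]<\infty$. Taking $X=X_{\beta\rho}$ with $\beta>\beta_0$ gives
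\[
\lambda_1(\beta\rho)-\beta D\ge F(D)-(\beta-\beta_0)D .
\]
Letting $\beta\downarrow\beta_0$ proves~(\ref{dual}).
\end{IEEEproof}

\section{The Extremal Law}

We apply Theorem~\ref{tH} with $\rho(x)=2x^2$. The integral $\int x^2|g|^2$ is finite exactly when $\hat g$, extended by zero to $\mathbb R$, has a weak derivative in $L^2$. This forces $\hat g(0)=0$, and then
\[
\mathcal Q(g)=2\int_0^\infty\left(|\hat g'(\xi)|^2+\xi|\hat g(\xi)|^2\right)d\xi .
\]
Recall that $\Ai$ solves $y''(x)=xy(x)$, and that up to a factor it is the only solution that is square integrable at $+\infty$, where it decays faster than exponentially. It is entire of order $3/2$, and its zeros are negative and simple~\cite[Ch.~9]{DLMF}.

The eigenfunctions of $\mathcal Q$ are therefore $\hat g(\xi)=\Ai(\xi-\omega_k)$, with $\lambda_k=2\omega_k$. The ground state is
\[
\psi(\xi)=\frac{\Ai(\xi-\omega_1)}{\Ai'(-\omega_1)},\qquad \psi''=(\xi-\omega_1)\psi,\quad\psi(0)=0,\quad\psi'(0)=1 .
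\]
It has unit norm on $(0,\infty)$, because $\psi^2$ is the derivative of $(\xi-\omega_1)\psi^2-\psi'^2$. Let $A$ be a RV with PDF $|g|^2$, where $\hat g=\psi$, and let $\phi_A$ be its characteristic function. This PDF is bounded since $\psi$ is integrable on $(0,\infty)$. Two lemmas describe $A$.

\begin{lemma}
\label{lcf}
We have
\begin{equation}
\label{cf}
\phi_A(u)=\frac{\psi(|u|)}{|u|}=\prod_{k\ge2}\Big(1+\frac{|u|}{b_k}\Big)e^{-|u|/b_k},\qquad b_k=\omega_k-\omega_1 .
\end{equation}
Moreover $\E[A]=0$, $\E[A^2]=\omega_1/3$ and $A\eqd\sqrt{\omega_1/3}\,Z$.
\end{lemma}

\begin{lemma}
\label{lsd}
For every $c>1$, the ratio $\phi_A(cu)/\phi_A(u)$ is a characteristic function.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lcf}]
Since $\psi$ is real, $A$ is symmetric, and it is enough to consider $u>0$. Write $\psi_u=\psi(\cdot+u)$. Then
\[
u\,\phi_A(u)=u\int_0^\infty\psi\,\psi_u=\int_0^\infty\left(\psi\,\psi_u''-\psi''\psi_u\right)=\Big[\psi\,\psi_u'-\psi'\psi_u\Big]_0^\infty=\psi(u).
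\]
The first equality is Plancherel's theorem, and the second is due to the differential equation. That equation also gives $\psi(u)/u=1-\omega_1u^2/6+O(u^3)$, whence $\E[A^2]=\omega_1/3$.

The entire function $\psi(u)/u$ has order $3/2$ and simple zeros at the points $-b_k$, $k\ge2$. By Hadamard's factorization theorem it equals
\[
e^{c_0+c_1u}\prod_{k\ge2}(1+u/b_k)\,e^{-u/b_k}.
\]
Both the product and $\psi(u)/u$ are $1+O(u^2)$, so the exponential prefactor is $1$. This proves~(\ref{cf}). Since $T_k$ has the characteristic function $(1+|u|)e^{-|u|}$, we obtain $A\eqd\sum_{k\ge2}T_k/b_k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lsd}]
Let $\Psi(v)=v^2/(1+|v|)$. Differentiating $\ln(1+s|v|)-s|v|$ in $s$ and using~(\ref{cf}), we find
\[
\frac{\phi_A(cu)}{\phi_A(u)}=\exp\bigg(-\sum_{k\ge2}\int_1^c\Psi\Big(\frac{su}{b_k}\Big)\frac{ds}s\bigg).
\]
Since $\int_0^\infty\frac{r^2\,dr}{(1+r^2)(r^2+v^2)}=\frac{\pi}{2(1+|v|)}$, we also have
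\[
\Psi(v)=\frac2\pi\int_0^\infty\frac{r^2}{1+r^2}\Big(1-\frac{r^2}{r^2+v^2}\Big)dr ,
\]
and $v\mapsto r^2/(r^2+v^2)$ is the characteristic function of a Laplace law.

The ratio thus has the form $\exp\left(-\int(1-\chi_\theta(u))\,m(d\theta)\right)$, where the $\chi_\theta$ are real characteristic functions and $m$ is a positive $\sigma$-finite measure. Restricting $m$ to an increasing sequence of sets of finite measure exhibits the ratio as a pointwise limit of compound Poisson characteristic functions. The ratio is continuous, so L\'evy's continuity theorem completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{tCR}]
Both sides of~(\ref{CR}) are invariant under translations and positive scalings. We may thus assume that $\E[X]=0$ and $\sigma^2=\omega_1/3$. Equation~(\ref{gap}) becomes
\[
J_1(X)\ \ge\ \frac{4\omega_1}{3}+2(\omega_2-\omega_1)\,\dtv^2(X,A),
\]
with equality for $X=A$. Multiplying by $\sigma$ gives
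\[
\sigma J_1(X)\ \ge\ \kappa\Big[1+\frac{3(\omega_2-\omega_1)}{2\omega_1}\,\dtv^2(X,A)\Big],
\]
and $3(\omega_2-\omega_1)/(2\omega_1)=1.12\ldots>1$. Together with Lemma~\ref{lcf}, this proves~(\ref{CR}) and $J_1(Z)=\kappa$. The self-decomposability of $Z$ is Lemma~\ref{lsd}.
\end{IEEEproof}

\section{Tracking Cauchy-Driven Systems}

When dealing with a single coordinate of~(\ref{sys}), we drop the index $i$. For $t\ge0$ and $\delta>0$,
\begin{equation}
\label{step}
X_{t+\delta}=e^{a\delta}\,(X_t+\eta N),\qquad \eta=\gamma\int_0^\delta e^{-av}\,dv,
\end{equation}
where $N=\frac\gamma\eta\int_t^{t+\delta}e^{-a(v-t)}dL_v$ is standard Cauchy and depends only on the increments of $L$ after $t$. In this section $\|\cdot\|_2$ is the root mean square of a RV, and $H(\cdot)$ is the discrete entropy.

We need three more lemmas. The first is the converse. The second deals with the large jumps, which would make the mean square error infinite between the sampling times of a periodic scheme. The third is the direct part.

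\begin{lemma}
\label{lconv}
A causal scheme with a finite rate $r$ and a distortion at most $D<\infty$ has a limiting error. Every limiting error $W=(W^{(i)})$ satisfies $\E\|W\|^2\le D$ and
\[
r\ \ge\ \sum_i\left(a_i+\gamma_iJ_1(W^{(i)})\right).
\]
\end{lemma}

\begin{lemma}
\label{ljump}
Let $L$ be a scalar standard Cauchy process and let $\epsilon>0$. There are $\delta_0>0$ and a piecewise constant process $\tilde L$ adapted to $L$ such that $H(\tilde L_{[0,T]})\le\epsilon T$ for all $T$, and such that $G=L-\tilde L$ satisfies $\|G_t-G_s\|_2\le\epsilon$ whenever $0\le t-s\le\delta_0$.
\end{lemma}

\begin{lemma}
\label{ldirect}
Let $d=1$ and $\sigma,\epsilon>0$. There is a causal scheme with rate at most $\max(a,0)+\kappa\gamma/\sigma+\epsilon$ and with $\|W_t\|_2\le(1+\epsilon)(\sigma+\gamma\epsilon)$ for all $t$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lconv}]
For large $T$ the time-averaged laws of the error have bounded second moments, so they are tight. Suppose that they converge to the law of $W$ along $t_n\to\infty$. Then $\E\|W\|^2\le D$ by lower semicontinuity. For large $n$ we have $\int_0^{t_n+2}\E\|W_t\|^2dt\le(D+1)(t_n+2)$, so we can choose $\tau_n\in[t_n+1,t_n+2]$ with
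\begin{equation}
\label{taun}
\E\|W_{\tau_n}\|^2\le(D+1)(t_n+2).
\end{equation}

Fix one coordinate and let $\iota(t)=I(L_{[0,t]};\Y_t)$ for that coordinate. This function is non-decreasing, and it is finite because $r$ is. For $t>0$ the state $X_t$ is a Cauchy RV and has a finite entropy. Hence the conditional entropies below are finite. With $s=t+\delta$ and the notation of~(\ref{step}),
\begin{align}
h(X_s|\Y_t)-h(X_s|\Y_s)&=I(X_s;\Y_s|\Y_t)\le I(L_{[0,s]};\Y_s|\Y_t)=\iota(s)-\iota(t),\label{bal1}\\
h(X_s|\Y_t)-h(X_t|\Y_t)-a\delta&=I(N;X_t+\eta N|\Y_t)=I(N;X_t+\eta N,\Y_t)\ge\Delta_\eta(W_t).\label{bal2}
\end{align}
The last equality in~(\ref{bal1}) holds because causality gives $I(L_{[0,s]};\Y_t)=\iota(t)$. The equalities in~(\ref{bal2}) hold because $N$ is independent of $(X_t,\Y_t)$. The inequality in~(\ref{bal2}) is due to data processing, since $\hat X_t$ is $\Y_t$-measurable.

It follows that $\Phi(t)=h(X_t|\Y_t)+\iota(t)-at$ satisfies
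\[
\Phi(t+\delta)-\Phi(t)\ \ge\ \Delta_\eta(W_t)\ \ge\ 0
\]
for all $t,\delta>0$. In particular $\Phi$ is non-decreasing. For $\delta\le1$, integration gives
\[
\int_1^{t_n}\Delta_\eta(W_t)\,dt\le\int_{t_n}^{t_n+\delta}\Phi-\int_1^{1+\delta}\Phi\le\delta\,\big(\Phi(\tau_n)-\Phi(1)\big).
\]
By~(\ref{taun}), $h(X_{\tau_n}|\Y_{\tau_n})\le\frac12\ln\big(2\pi e(D+1)(t_n+2)\big)$. The laws of the error averaged over $[1,t_n]$ also converge to that of $W$. Dividing by $\delta(t_n-1)$ and using the convexity and lower semicontinuity in Lemma~\ref{lbasic}, we get
\[
a+\frac{\Delta_\eta(W)}{\delta}\le\liminf_n\frac{\iota(\tau_n)}{\tau_n}.
\]
As $\delta\downarrow0$ we have $\eta/\delta\to\gamma$, so the left-hand side tends to $a+\gamma J_1(W)$.

Finally we sum over the coordinates. Since the $L^{(i)}$ are independent, $\sum_iI(L^{(i)}_{[0,\tau_n]};\Y_{\tau_n})\le I(L_{[0,\tau_n]};\Y_{\tau_n})$, and the lemma follows.
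\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{ljump}]
The L\'evy measure of $L$ is $dz/(\pi z^2)$. For an integer $m\ge1$, write the L\'evy--It\^o decomposition
\[
L=S+\sum_{j\ge m}C^j .
\]
Here $S$ is the centered process of the jumps with $|z|\le2^m$, and $\E[S_t^2]\le2^mt$. The process $C^j$ is the symmetric compound Poisson process of the jumps with $2^j<|z|\le2^{j+1}$. It has intensity $2^{-j}/\pi$, and $\E[(C^j_t)^2]\le2^jt$.

Sample $C^j$ with period $8^{-j}$, round each sample down to $2^{-j}\mathbb Z$, and hold it until the next sample. The resulting process $\tilde C^j$ satisfies
\[
\|C^j_t-\tilde C^j_t\|_2\le(2^j8^{-j})^{1/2}+2^{-j}=2^{1-j}.
\]
Let $\tilde L=\sum_{j\ge m}\tilde C^j$. Almost surely, only finitely many terms are non-zero on a bounded interval. By Minkowski's inequality,
\begin{equation}
\label{Gbound}
\|G_t-G_s\|_2\le\big(2^m(t-s)\big)^{1/2}+2^{3-m}.
\end{equation}

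Let $Q$ be the integer increment of $2^j\tilde C^j$ over one period, and let $\nu$ be the number of jumps of $C^j$ in that period. The mean of $\nu$ is $\theta=16^{-j}/\pi$. If $\nu=0$ then $Q=0$. Otherwise $|Q|\le2\nu4^j+1$, so $Q$ takes at most $(7\cdot4^j)^\nu$ values. Therefore
\[
H(Q)\le H(\nu)+\theta\ln(7\cdot4^j)\le\theta\big(2+\ln(1/\theta)+\ln(7\cdot4^j)\big)\le c_0\,j\,16^{-j}
\]
for an absolute constant $c_0$. The second inequality bounds $H(\nu)$ by the entropy of the geometric law with mean $\theta$.

There are at most $8^jT$ such increments up to time $T$. Hence $H(\tilde L_{[0,T]})\le c_0T\sum_{j\ge m}j2^{-j}$. We choose $m$ large, and then $\delta_0$ small in~(\ref{Gbound}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{ldirect}]
Take $\tilde L$ and $\delta_0$ from Lemma~\ref{ljump}, and choose $0<\delta\le\delta_0$ with $e^{|a|\delta}\le1+\epsilon$. Let $c=e^{a\delta}$, let $\eta$ be as in~(\ref{step}), and let $\Xi=\sigma Z$, so that $J_1(\Xi)=\kappa/\sigma$.

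We first construct a test channel. By Theorem~\ref{tCR}, there are RVs $U$ and $V'$ such that, with all summands independent,
\[
c\,\Xi+U\eqd\Xi+V',\qquad\text{where }U=0\text{ if }a\ge0,\text{ and }V'=0\text{ if }a<0 .
\]
Let $V=V'+c\eta N$ and $M=\Xi+V$. Then $M\eqd c(\Xi+\eta N)+U$. If $a\ge0$, both $\Xi$ and $M$ belong to $\mathcal L$ and have bounded PDFs, so their entropies are finite, and
\[
I(M;V)=h(M)-h(\Xi)=a\delta+\Delta_\eta(\Xi),\qquad\eta\le\gamma\delta .
\]
If $a<0$, then $I(M;V)=\Delta_{c\eta}(\Xi)$ and $c\eta\le\gamma\delta$. In both cases~(\ref{def}) gives
\begin{equation}
\label{IMV}
I(M;V)\le\delta\big(\max(a,0)+\kappa\gamma/\sigma\big).
\end{equation}

Next we define the estimates at the sampling times. Let $\Xi_0\eqd\Xi$ and $U_1,U_2,\ldots\eqd U$ be independent of each other and of $L$. Let $\tilde X_0=-\Xi_0$, and for $k\ge1$ set
\[
M_k=X_{k\delta}-c\tilde X_{k-1}+U_k,\qquad\tilde X_k=c\tilde X_{k-1}-U_k+V_k,
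\]
where $V_k$ is drawn, with fresh randomness, from the conditional law of $V$ given $M=M_k$.

The errors $\Xi_k=X_{k\delta}-\tilde X_k=M_k-V_k$ all have the law of $\Xi$. Indeed, if this holds for $\Xi_{k-1}$, then $M_k\eqd c(\Xi+\eta N)+U\eqd M$ by~(\ref{step}). Hence $(M_k,V_k)\eqd(M,V)$ and $\Xi_k\eqd M-V=\Xi$.

Let $\Y_t$ be generated by $\Xi_0$, by the pairs $(U_k,V_k)$ with $k\delta\le t$, and by $\tilde L_{[0,t]}$. These are functions of $L_{[0,t]}$ and of randomness independent of $L$, so the filtration is causal. With $n=\lfloor T/\delta\rfloor$,
\begin{align}
I(L_{[0,T]};\Y_T)&\le\sum_{k=1}^nI\left(L_{[0,T]};V_k\,\middle|\,\Xi_0,U_1^n,V_1^{k-1}\right)+H(\tilde L_{[0,T]})\label{r1}\\
&\le n\,I(M;V)+\epsilon T.\label{r2}
\end{align}
Equation~(\ref{r1}) is due to the chain rule and to the independence of $(\Xi_0,U_1^n)$ and $L$. Equation~(\ref{r2}) holds because $V_k$ depends on $(L_{[0,T]},\Xi_0,U_1^n,V_1^{k-1})$ only through $M_k$. Together with~(\ref{IMV}), this proves the bound on the rate.

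Finally, for $s=k\delta\le t<s+\delta$, define
\[
\hat X_t=e^{a(t-s)}\tilde X_k+\gamma\int_{(s,t]}e^{a(t-v)}\,d\tilde L_v .
\]
An integration by parts gives
\[
W_t=e^{a(t-s)}\,\Xi_k+\gamma\Big(G_t-G_s+a\int_s^te^{a(t-v)}(G_v-G_s)\,dv\Big).
\]
By Minkowski's inequality and Lemma~\ref{ljump}, $\|W_t\|_2\le e^{|a|\delta}(\sigma+\gamma\epsilon)\le(1+\epsilon)(\sigma+\gamma\epsilon)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{tRD}]
Consider a scheme with a finite rate $r$ and distortion at most $D$, and let $W$ be a limiting error. By Lemma~\ref{lconv}, each $J_1(W^{(i)})$ is finite. By~(\ref{hardy}), each $W^{(i)}$ then has a PDF, and hence a standard deviation $\sigma_i>0$. Since $\sum_i\sigma_i^2\le D$,
\begin{equation}
\label{holder}
r-\sum_ia_i\ \ge\ \kappa\sum_i\frac{\gamma_i}{\sigma_i}\ \ge\ \frac{\kappa\,\Gamma}{\sqrt D}.
\end{equation}
The first inequality is due to Lemma~\ref{lconv} and Theorem~\ref{tCR}. The second is H\"older's inequality in the form $\sum_i\gamma_i^{2/3}\le\big(\sum_i\gamma_i/\sigma_i\big)^{2/3}\big(\sum_i\sigma_i^2\big)^{1/3}$. This proves the lower bound in~(\ref{RDgen}). For $d=1$, keeping the term $\dtv^2$ of~(\ref{CR}) in~(\ref{holder}) proves the last assertion of the theorem.

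For the upper bound, let $0<D'<D$ and $\sigma_i^2=D'\gamma_i^{2/3}/\sum_j\gamma_j^{2/3}$. Apply Lemma~\ref{ldirect} independently to each coordinate. For small $\epsilon$ the distortion is at most $D$, and the rate is at most
\[
\sum_i\max(a_i,0)+\frac{\kappa\,\Gamma}{\sqrt{D'}}+d\epsilon .
\]
Letting $\epsilon\downarrow0$ and then $D'\uparrow D$ proves~(\ref{RDgen}), of which~(\ref{RD}) is a special case.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cfilter}]
The filtration of $Y$ is causal since $B$ is independent of $L$. Given $L$, the law of $Y_{[0,T]}$ has the density
\[
\Lambda=\exp\Big(\int_0^Tf(X_t)\,dY_t-\frac12\int_0^Tf(X_t)^2\,dt\Big)
\]
with respect to the Wiener measure. In particular, the law of $Y_{[0,T]}$ is equivalent to the Wiener measure.

Define $\hat\Lambda$ in the same way, with $\hat X$ in place of $X$. It is well defined because the distortion is finite. It is a function of $Y$ alone, and its Wiener expectation is at most $1$, since it is the terminal value of a positive local martingale starting at $1$. Using it as a reference output density, we get
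\[
I(L_{[0,T]};Y_{[0,T]})\le\E\ln\frac{\Lambda}{\hat\Lambda}=\frac12\int_0^T\E\big[(f(X_t)-f(\hat X_t))^2\big]dt\le\frac{\ell^2}2\int_0^T\E[W_t^2]\,dt .
\]
The equality holds because $\int_0^T(f(X_t)-f(\hat X_t))\,dB_t$ has zero mean. The rate is thus at most $\ell^2D/2$, and the lower bound in~(\ref{RDgen}) completes the proof.
\end{IEEEproof}

\end{document}
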